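# Prune Almost Everything: Space–Time Trade-offs for Distilling α-Reachable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indices such as DiskANN balance size, query time and accuracy through a reachability parameter $\alpha$. Zhang et al. proposed tuning this balance by pruning an existing index. Their guarantee is vacuous for the values of $\alpha$ used in practice, and their size bound is exponential in the doubling dimension.

We give a pruning theorem that holds for every fixed $\alpha>1$ in every metric space. Consider an $\alpha$-reachable graph with $n$ points, maximum out-degree $d$ and aspect ratio $\Delta$. We prune it to $O(n\log\log d)$ labeled edges in expectation. For any $c>1$ chosen at query time, a modified greedy search from a fixed entry vertex then finds a $c$-approximate nearest neighbor with $O(d^{1+O(\log\frac{c}{c-1})}\log\Delta)$ expected distance evaluations. For $c\ge2$ the exponent is $1+O(1/c)$. For sufficiently large $c$, the overhead $d^{O(1/c)}$ can instead be paid entirely in space.

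For $\alpha\le\sqrt2$ and general metrics, the exponent of the overhead is optimal up to a factor depending on $\alpha$. This lower bound covers every data structure that, at query time, accesses the metric only through distances from the query point.

## 1 Introduction

DiskANN [2] answers nearest neighbor queries by walking on a graph. Its worst-case theory rests on *$\alpha$-reachability*: every vertex has an out-neighbor that is $\alpha$ times closer to any given target [3, 4]. For fixed $\alpha$, such a graph of out-degree $d$ stores up to $nd$ edges and finds a constant-factor approximate nearest neighbor with $O(d\log\Delta)$ distance evaluations.

Zhang, Padaki, Liang, Ives and Waingarten [1] suggested building one such index and pruning it to fit different resource budgets, in analogy with model distillation. Their routine, RP-Tuning, prunes an $\alpha_1$-reachable graph with a smaller parameter $\alpha_2$. Their best reachability bound in general metrics is $1/(1/\alpha_1+1/\alpha_2)$. This is below 1 whenever $\alpha_1<2$, and so gives no search guarantee at their experimental value $\alpha_1=1.2$. The question behind their proposal remains: *how much of an index can be discarded while it still answers queries quickly and with predictable accuracy?*

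Requiring the pruned graph to stay reachable is too restrictive. On $d+1$ equidistant points, every $\alpha_2$-reachable graph with $\alpha_2>1$ is complete. We therefore preserve search paths instead. We add small random bonuses to the edges, search for each data point, and keep the edges that these searches use. The bonuses make near-ties rare, so a query can recover the path of its nearest neighbor by trying few alternatives.

For every fixed $\alpha>1$ and every metric, the result has expected average degree $O(\log\log d)$. A $c$-approximate search on it has expected cost within a factor $O(d^{O(\log\frac c{c-1})})$ of the bound for the base graph (Theorem 3.1). In particular, one pruned graph attains the approximation factor $\frac{\alpha_2+1}{\alpha_2-1}$ of an $\alpha_2$-reachable graph for **every** $\alpha_2>1$, with overhead $O(d^{O(\log\alpha_2)})$. Keeping more edges lowers the overhead, along a nested family of subgraphs.

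Linear space was already available by rebuilding the index as a cover tree [6]. The resulting query bound, however, is a power of $d$ whose exponent does not tend to 1 as $c$ grows. Ours does. We also show that the remaining overhead is necessary. For $\alpha\le\sqrt2$, in general metrics, any data structure that evaluates only query-to-data distances must pay a factor $d^{\Omega(\log\frac c{c-1})}$ in space or in time (Theorem 3.2). In this model, rebuilding improves on pruning by at most an $\alpha$-dependent constant in the exponent of the overhead.

Our search starts at a fixed vertex and reads labels stored on the edges, so it differs from DiskANN's beam search. Our constants are large, and we make no empirical claims.

## 2 Preliminaries

Let $P$ be a set of $n\ge2$ points in a metric space $(X,D)$. We scale $D$ so that the smallest distance in $P$ is 1 and the diameter is $\Delta$. A *$c$-approximate nearest neighbor* ($c$-ANN) of $q\in X$ is a point $p\in P$ with $D(p,q)\le c\min_{z\in P}D(z,q)$. The *cost* of a procedure is its number of distance evaluations. Implied constants may depend on $\alpha$. The factors $\log\Delta$ and $\log\log(\cdot)$ are taken to be at least 1.

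### 2.1 Review of α-Reachable Graphs

**Definition 2.1** ([3]). Let $\alpha>1$. A directed graph $G=(P,E)$ is *$\alpha$-reachable* if for all distinct $v,z\in P$ some $x\in N_{out}(v)$, possibly $z$ itself, satisfies $D(x,z)\le D(v,z)/\alpha$.

Indyk and Xu [3] show that DiskANN's slow preprocessing builds such a graph with out-degree $O((4\alpha)^\lambda\log\Delta)$, where $\lambda$ is the doubling dimension. They also show that greedy search on it finds an $(\frac{\alpha+1}{\alpha-1}+\epsilon)$-ANN in $O(\log_\alpha\frac{\Delta}{(\alpha-1)\epsilon})$ steps. We use these facts only for comparison.

### 2.2 The Black-Box Model

A *black-box data structure* reads all distances in $P$ and writes a memory string of $S$ bits. Given a query $q$, it may read its memory for free and may *probe* a point $p\in P$ to learn $D(q,p)$. It has no other access to the metric at query time. A query may be any one-point extension of the metric on $P$.

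Computation is free, and both phases may share random bits. For each dataset and query, the answer must be a $c$-ANN with probability at least $2/3$.

## 3 Distill and Worst-Case Guarantees

Let $G$ be $\alpha$-reachable with maximum out-degree $d$, and fix any entry vertex $s$. Put

$$B=d+2,\qquad \eta=\frac{1-1/\alpha}{3},\qquad \gamma=1-\eta,\qquad b=\frac1\alpha\Big(1-\frac1\alpha\Big),\qquad R_t=\gamma^t\Delta .$$

Let $T=O(\log\Delta)$ be the least integer with $R_T<1$.

**Moves.** At level $t\in\{0,\dots,T-1\}$, the *full menu* of a vertex $v$ is

$$C_t(v)=\{v\}\cup\{x\in N_{out}(v): D(v,x)\ge bR_t\}.$$

A *move* is a triple $(t,v,x)$ with $x\in C_t(v)$. It is a *stay* if $x=v$. A *walk* is a sequence $v_0=s,v_1,v_2,\dots$ with $v_{t+1}\in C_t(v_t)$.

Each move receives a random *bonus* $\xi\in[0,1]$ with density proportional to $B^{-\xi}$. Bonuses are independent, except that all stays at one level share a bonus. The *score* of the move $(t,v,x)$ for a point $y$ is

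$$D(x,y)-\eta R_t\,\xi(t,v,x).$$

Its *$y$-regret* is its score minus the smallest score in the menu being used. The $y$-regret of a walk is the largest $y$-regret of its moves, or 0 if it has none. For $\theta\ge0$, define the tolerance $w_t(\theta)=\theta\eta^2R_t/2$.

> **Algorithm 1: Explore$(y,\theta)$, on a given system of menus**
>
> 1. Start with the list containing only the walk $(s)$.
> 2. For $t=0,\dots,T-1$:
>    - Discard the walks with $y$-regret greater than $w_t(\theta)$.
>    - For each remaining walk, score the level-$t$ menu of its last vertex.
>    - *Take* each move of $y$-regret at most $w_t(\theta)$, and replace the walk by these extensions.
> 3. Return the evaluated vertex closest to $y$.

The tolerances are nonincreasing in $t$. Hence the moves taken at level $t$ are exactly the last moves of the walks of length $t+1$ with $y$-regret at most $w_t(\theta)$.

**Distill.** Given a space parameter $\sigma\in[0,1]$, run Explore$(z,\sigma)$ on the full menus for every $z\in P$. Each move taken, other than a stay, is kept as an edge of $G$ labeled with its level and bonus. Call the result $H_\sigma$. We also store the $T$ stay bonuses. The *kept menu* of $v$ at level $t$ consists of the stay and the kept moves from $v$ at that level.

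**Search.** Given $q$ and $c>1$, run Explore$(q,\theta)$ on the kept menus, where

$$\theta=\max\{0,\rho-\sigma\},\qquad \rho=\frac{4}{\eta^2(c-1)}=\frac{36\alpha^2}{(\alpha-1)^2(c-1)}.$$

The cost is governed by

$$\varphi(\theta)=\sum_{j\ge0}\min\{1,\eta\theta\gamma^j\}\le\theta .$$

If $\eta\theta>1$, at most $1+\ln(\eta\theta)/\eta$ terms equal 1, and the others sum to at most $1/\eta$. Thus $\varphi(\theta)=O(\log(1+\theta))$, and in particular $\varphi(\rho)=O(\log\frac c{c-1})$.

**Table 1.** Guarantees for fixed $\alpha>1$ and $\epsilon>0$. The sizes of the pruned graphs, and the costs in the two middle rows, are expectations.

| Index | Edges | Query cost | Approximation |
|---|---|---|---|
| $G$ [3] | $nd$ | $O(d\log\Delta)$ | $\frac{\alpha+1}{\alpha-1}+\epsilon$ |
| $H_0$ | $O(n\log\log B)$ | $O(B^{1+\varphi(\rho)}\log\Delta)$ | any $c>1$ |
| $H_\sigma$, $\sigma\le\min\{\rho,1\}$ | $O(nB^\sigma\log\log B)$ | $O(B^{1+\rho-\sigma}\log\Delta)$ | $c$ |
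| $H_\rho$, if $\rho\le1$ | $O(nB^\rho\log\log B)$ | $O(d\log\Delta)$ | $c$ |

**Theorem 3.1 (Distillation).** *Fix $\alpha>1$. Let $G$ be an $\alpha$-reachable graph of maximum out-degree $d$ in any metric space, and let $\sigma\in[0,1]$.*

1. *Distill has expected cost $O(nB^{1+\sigma}\log\Delta)$ and keeps $O(nB^\sigma\log\log B)$ labeled edges in expectation. For fixed bonuses, $H_\sigma\subseteq H_{\sigma'}$ whenever $\sigma\le\sigma'$.*
2. *For every outcome of the bonuses, every query $q$ and every $c>1$, the search returns a $c$-ANN.*
3. *For $q$ and $c$ chosen independently of the bonuses, the expected search cost is $O(B^{1+\varphi(\theta)}\log\Delta)$.*
4. *If $\sigma\ge\rho$, a single walk that always takes a lowest-scoring move in the kept menu finds a $c$-ANN. Its cost is $O(d\log\Delta)$ for every query.*

**Theorem 3.2 (Lower Bound).** *Fix $1<\alpha\le\sqrt2$ and $c>1$, and let $\rho'=\frac1{40}\ln\frac c{c-1}$. For infinitely many $d$ there is a family of $n$-point metrics, each with an $\alpha$-reachable graph of out-degree at most $d$, with the following property. Every black-box $c$-ANN data structure for the family with $S$ bits of memory and at most $Q$ expected probes per query satisfies*

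$$S=\Omega(n\,d^{\rho'})\qquad\text{or}\qquad Q=\Omega(d^{1+\rho'}).$$

*Here $n=d^{O(1)}$ and $\Delta=O(1)$, and all implied constants may depend on $\alpha$ and $c$.*

Some restriction on $\alpha$ is needed in Theorem 3.2. When $\alpha$ is large, the cover tree argument [6] can be carried out inside $G$ with no overhead.

**Proposition 3.3.** *If $c>1$ and $\alpha\ge112\,c/(c-1)$, then $G$ contains a spanning tree, with edges labeled by levels, on which a $c$-ANN can be found at cost $O(d\log\Delta)$.*

We prove the three results in order. One information-theoretic calculation is deferred to the appendix.

### 3.1 Proof of Theorem 3.1

We first show that walks of small regret approach their target.

**Lemma 3.4.** *Let $z\in P$. Suppose that the move at each level $i$ of a walk $v_0,\dots,v_t$ has $z$-regret at most $\eta R_i$ in the full menu. Then $D(v_t,z)\le R_t$.*

*Proof.* We claim that

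$$D(v,z)\le R_i\quad\Longrightarrow\quad D(x,z)\le R_i/\alpha\ \text{ for some }x\in C_i(v).\tag{1}$$

If $D(v,z)\le R_i/\alpha$, take $x=v$. Otherwise take the neighbor $x$ given by Definition 2.1. It belongs to the menu because $D(v,x)\ge(1-1/\alpha)D(v,z)\ge bR_i$.

Now use induction, starting from $D(s,z)\le R_0$. Compare the move to $v_{i+1}$ with the move given by (1). Bonuses lie in $[0,1]$, so

$$D(v_{i+1},z)\le R_i/\alpha+\eta R_i+\eta R_i=R_{i+1}.\qquad\square$$

Next we count near-ties. The kept menus need care, since they depend on the bonuses and may omit the query's best move.

**Lemma 3.5.** *Fix a point $y$, a level $t$, a vertex $v$ and $w\ge0$. Condition on all bonuses at levels below $t$. In the full menu, and also in the kept menu, the expected number of level-$t$ moves from $v$ with $y$-regret at most $w$ is at most $B^{\min\{1,\,2w/(\eta R_t)\}}$.*

*Proof.* Write $\xi_x=\xi(t,v,x)$ for $x\in C_t(v)$. These at most $B-1$ variables are independent. Both menus have the following property:

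> If $x$ is in the menu and $\xi_x$ is increased, then $x$ remains in the menu and no new entry appears.

For the full menu this is trivial. For the kept menu, the conditioning fixes the set of points $z$ whose exploration scores the menu of $v$ at level $t$. For each such $z$, increasing $\xi_x$ can only lower the $z$-regret of $x$ and raise that of the other moves. The stay is always present. This proves the property.

Let $u_0=w/(\eta R_t)$. If $u_0\ge1/2$, the size of the menu gives the bound. Otherwise fix $u\in(u_0,1)$. Let $E_x$ be the event that $x$ is in the menu with regret at most $w$. Let $U_x$ be the event that $x$ is in the menu and is its unique lowest-scoring entry. The events $U_x$ are disjoint.

Adding $u$ to $\xi_x$ lowers the score of $x$ by more than $w$. By the property above, this translation maps $E_x\cap\{\xi_x\le1-u\}$ into $U_x$. It multiplies the joint density by $B^{-u}$. Therefore

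$$\Pr[E_x]\le B^u\Pr[U_x]+\Pr[\xi_x>1-u]=B^u\Pr[U_x]+\frac{B^u-1}{B-1}.$$

Summing over $x$ gives at most $2B^u-1\le B^{2u}$. Let $u$ decrease to $u_0$. $\square$

**Lemma 3.6.** *Fix $y$, $t<T$ and $\theta\ge0$. In either system of menus, and for each $j\le t+1$, the expected number of walks of length $j$ with $y$-regret at most $w_t(\theta)$ is at most $B^{\varphi(\theta)}$.*

*Proof.* The set of such walks of length $i$ is determined by the bonuses below level $i$. Apply Lemma 3.5 at levels $0,\dots,j-1$ in turn, with $w=w_t(\theta)$. The resulting exponent of $B$ is at most

$$\sum_{i\le t}\min\Big\{1,\frac{2w_t(\theta)}{\eta R_i}\Big\}=\sum_{i\le t}\min\{1,\eta\theta\gamma^{t-i}\}\le\varphi(\theta).\qquad\square$$

**Cost.** Each walk scored at a level costs at most $B$ evaluations. By Lemma 3.6, Explore$(y,\theta)$ has expected cost at most $TB^{1+\varphi(\theta)}$. Forming the full menus costs at most $nd$. This gives part 3 and the cost bound in part 1. The graphs are nested because $w_t(\sigma)$ increases with $\sigma$.

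**Correctness.** Let $z$ be a nearest neighbor of $q$, and let $\delta=D(q,z)$. Let $t^*$ be the least $t<T$ with $R_t\le(c-1)\delta$, or $T$ if there is none. For every $i<t^*$,

$$2\delta<\frac{2R_i}{c-1}=w_i(\rho).$$

Put $\tau=\min\{1,\sigma/\rho\}$ and $h(x)=(1-\tau)D(x,z)+\tau D(x,q)$. Consider any walk of length $t^*$ that at each level $i$ minimizes $h(x)-\eta R_i\xi(i,v_i,x)$ over the full menu. We show that both Distill and the search follow it.

The triangle inequality gives $|h(x)-D(x,z)|\le\tau\delta$. Hence the walk has $z$-regret at most $2\tau\delta$, which is at most $w_i(\sigma)$ for all $i<t^*$. So Explore$(z,\sigma)$ takes all of its moves, and they lie in the kept menus.

Similarly, $|h(x)-D(x,q)|\le(1-\tau)\delta$. Hence the walk has $q$-regret at most $2(1-\tau)\delta\le w_i(\theta)$ for all $i<t^*$. Passing from full menus to kept menus can only lower its regret. So the search evaluates $v_{t^*}$.

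Since $w_i(\sigma)\le\eta R_i$, Lemma 3.4 gives $D(v_{t^*},z)\le R_{t^*}$. If $t^*=T$, then $v_{t^*}=z$. Otherwise $D(v_{t^*},q)\le R_{t^*}+\delta\le c\delta$. This proves part 2.

If $\sigma\ge\rho$, then $h=D(\cdot,q)$, and every walk of length $t^*$ that minimizes the score for $q$ in the full menus is kept. By induction, a walk that minimizes in the kept menus is such a walk for its first $t^*$ moves, however ties are broken. This proves part 4.

**Size.** Summing Lemma 3.6 over all points and levels would lose a factor $\log\Delta$. We avoid this by grouping nearby points. Put $\epsilon_t=b\eta^2R_t/(4\ln B)$. Choose, independently of the bonuses, nested sets $P_0\subseteq P_1\subseteq\cdots\subseteq P$ such that $P_t$ is maximal with pairwise distances greater than $\epsilon_t$. Every point is within $\epsilon_t$ of $P_t$. Call $y\in P_t$ *active at level $t$* if another point of $P_t$ lies within $2R_t$ of it.

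Suppose that Explore$(z,\sigma)$ takes a move $(t,v,x)$ with $x\ne v$. Choose $y\in P_t$ within $\epsilon_t$ of $z$. By Lemma 3.4, both $v$ and $x$ are within $R_t$ of $z$. Since $D(v,x)\ge bR_t>2\epsilon_t$, their nearest points in $P_t$ are distinct. Both of these lie within $R_t+2\epsilon_t\le2R_t$ of $y$, so $y$ is active.

The move ends a walk whose $y$-regret in the full menus is at most

$$w_t(\sigma)+2\epsilon_t\le w_t(\sigma+1/\ln B).$$

By Lemma 3.6, each active pair $(y,t)$ therefore accounts for at most $B^{\sigma+1/\ln B}=eB^\sigma$ kept moves in expectation.

It remains to count active pairs. Let $\ell=O(\log\log B)$ be the least integer with $\gamma^{-\ell}\ge16\ln B/(b\eta^2)$, and set $P_t=\emptyset$ for $t<0$. The points of $P_{t-\ell}$ are more than $4R_t$ apart. So each point of $P_{t-\ell}$ that is active at level $t$ has a partner in $P_t\setminus P_{t-\ell}$ within $2R_t$, and these partners are distinct. Thus at most $2|P_t\setminus P_{t-\ell}|$ points are active at level $t$. The sum over $t$ is at most $2\ell n$. The expected number of labeled edges is at most $2e\ell nB^\sigma$, which proves Theorem 3.1. $\blacksquare$

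**Remark (bit complexity).** Bonuses may be rounded down to multiples of $g=1/\lceil T\ln B\rceil$. In Lemma 3.5, take $u$ to be the least multiple of $g$ above $u_0$. This costs a factor $B^{2g}$ per level, and at most $e^2$ overall. Resampling until the size is at most twice its expectation at most doubles the expected query cost. On the instances of Theorem 3.2, $H_\sigma$ is therefore a black-box data structure with $O(\log d)$ bits per edge, and the two theorems are directly comparable.

The proof used only three properties of the menus: they have at most $d+1$ entries, they satisfy (1), and moves other than stays have length at least $bR_t$. This gives a consequence that does not mention graphs.

**Corollary 3.7.** *Suppose that every ball in $P$ can be covered by $\Lambda\ge2$ balls of half its radius centered in $P$. There is a data structure of expected size $O(n\log\log\Lambda+\log\Delta)$ words that finds a $c$-ANN, for any $c\ge2$, at expected cost $O(\Lambda^{1+O(1/c)}\log\Delta)$.*

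*Proof.* Use the parameters for $\alpha=4/3$ and $d=\Lambda$. Cover the ball of radius $R_t$ around $v$ by $\Lambda$ balls of radius $R_t/2$. Let $C_t(v)$ consist of $v$ and the centers at distance at least $R_t/4>bR_t$ from $v$. If $3R_t/4<D(v,z)\le R_t$, then any center covering $z$ is in the menu. So (1) holds. $\square$

The leading exponent 1 is optimal, since $\Lambda$ equidistant points require $\Omega(\Lambda)$ probes.

### 3.2 Proof of Theorem 3.2

**The case $c-1<1/\alpha$.** Here a standard hidden-point argument suffices (compare [10]). Let $h\ge2$ be the largest integer with $\alpha^{-(h-1)}>c-1$. Up to scaling, take $P=[k]^h$, where distinct strings whose longest common prefix has length $j$ are at distance $\alpha^{-j}$. Join strings that differ in exactly one position. Correcting the first wrong symbol shows that this graph is $\alpha$-reachable. Its out-degree is at most $d=hk$.

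Place $q$ at distance 1 from a random point $z$, and at distance $1+\alpha^{-(h-1)}$ from all other points. This is a metric, and $z$ is the only $c$-ANN. Finding it takes $\Omega(k^h)=\Omega(d^h)$ probes, whatever the memory. Since $\alpha^{-h}\le c-1<1$, we have $\ln\frac c{c-1}\le(h+1)\ln2$. Thus $h-1\ge\rho'$.

**The case $c-1\ge1/\alpha$.** We build an instance in which a query can reach its nearest neighbor through many different *hubs*. Trying one hub costs about $d$ probes. A small memory can describe the routes through only a few hubs per point, and the query cannot tell which hubs these are.

Put

$$L=\alpha^2\le2,\qquad J=\lceil c(L-\alpha)\rceil,\qquad \delta=\frac{L-\alpha}{J+1}<\frac1c .$$

Erdős and Sachs [11] proved that for all $\kappa\ge3$ and $g\ge3$ there is a $\kappa$-regular graph of girth at least $g$ on at most $\kappa^g$ vertices. Take such a graph $\Gamma$ with $g=2J+3$. Let it have $m$ vertices and graph distance $\operatorname{dist}$. We let $\kappa\to\infty$, and put $k=m^2$ and $d=3k$.

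The dataset has three kinds of points:

- a *hub* for each vertex $v$ of $\Gamma$;
- a *cell* $(v,i)$ for each hub $v$ and each $i\in[k]$;
- $m^3$ *leaves* for each hub $u$, which we call their *home*.

Thus $n\le2m^4$. For each leaf $z$, with home $u$, and each hub $v$ with $\operatorname{dist}(u,v)\le J$, draw an independent uniform label $X_{z,v}\in[k]$. Set

$$D\big(z,(v,X_{z,v})\big)=1$$

for these pairs. For all hubs $v$ and all $i$, set

$$D\big(v,(v,i)\big)=\alpha,\qquad D(z,v)=\min\{L,\ \alpha+\delta\operatorname{dist}(u,v)\}.$$

All other pairs of distinct points are at distance $L$. These distances lie in $[1,2]$, so they form a metric.

Call the array of labels *balanced* if, for all $u,v,i$, at most a fraction $2/k$ of the leaves with home $u$ have $X_{z,v}=i$. Each such count has mean $m$. By Chernoff's bound, the labels are balanced with probability at least $1-m^4e^{-m/3}=1-o(1)$. Our family consists of the balanced instances.

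**Lemma 3.8.** *Every balanced instance has an $\alpha$-reachable graph of out-degree at most $d$.*

*Proof.* Add edges from every point to every hub, from each hub to its cells, and in both directions between points at distance 1. A cell is at distance 1 from at most $2m^2$ leaves, so all out-degrees are at most $m+2m^2\le d$.

Hubs are reached directly. If the target is a cell $(v,i)$, every point without a direct edge is at distance $L$ from it. Such a point can move to $v$, at distance $L/\alpha$.

If the target is a leaf $z$, a point at distance $L$ moves to the home of $z$, at distance $L/\alpha$. A hub $v$ at distance in $[\alpha,L)$ moves to $(v,X_{z,v})$, at distance 1. The remaining points have direct edges. $\square$

**The queries.** Choose a uniform leaf $z$, let $u$ be its home, and choose a uniform neighbor $u'$ of $u$ in $\Gamma$. Define $q$ by

$$D(q,z)=\delta,\qquad D(q,v)=\min\{L,\ \alpha+\delta\operatorname{dist}(u',v)\}\ \text{ for hubs }v,$$

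and $D(q,p)=D(z,p)$ for all other points $p$. For $p\ne z$ we have $D(q,p)\in[1,2]$ and $|D(q,p)-D(z,p)|\le\delta$, so this is a metric. Since $c\delta<1$, the only correct answer is $z$.

Stop the search after $6Q$ probes, and make it probe its answer. It now makes at most $Q'=6Q+1$ probes, which we may assume are distinct. By Markov's inequality, it probes $z$ with probability at least $1/2$ on each balanced instance. On unbalanced instances, let the memory be all zeros. We can fix the random bits of the data structure so that it probes $z$ with probability at least $1/2-o(1)$ over the labels and the query. The memory $M$ is now a function of the labels.

**Branches.** By the girth bound, shortest paths of length at most $J+1$ in $\Gamma$ are unique. For a neighbor $w$ of $u$, let $A_w$ be the set of hubs within distance $J$ of $u$ whose shortest path from $u$ begins with $w$. These $\kappa$ sets are disjoint. Put

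$$A=A_{u'},\qquad F=\{u\}\cup\bigcup_{w\ne u'}A_w,\qquad U=\{v:\operatorname{dist}(u',v)\le J-1\}.$$

The leaf $z$ has labels exactly on $A\cup F$, and $A\subseteq U\subseteq A\cup F$.

The shortest path from $u'$ to any hub in $F$ begins with $u$. Given $u'$, the home $u$ is a uniform neighbor of $u'$. Hence, for every fixed hub $v$,

$$\Pr[v\in F\mid u']\le1/\kappa.\tag{2}$$

**Two simulated runs.** For $Y\in[k]^U$, define an oracle $\mathcal O(u',Y)$ as follows. On hubs it answers as $q$ does. On the cells $(v,Y_v)$ with $v\in U$ it answers 1. Everywhere else it answers $L$.

Draw $Y$ uniformly and independently. Obtain $Y^*$ from $Y$ by replacing $Y_v$ with $X_{z,v}$ for all $v\in A$. We write $\Pr_0$ for the run on $\mathcal O(u',Y)$ and $\Pr_*$ for the run on $\mathcal O(u',Y^*)$. Both runs use the true memory $M$. Consider two events:

- $E_1$: the run probes $z$, or a cell $(v,Y_v)$ with $v\in U\cap F$.
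- $E_2$: the run probes a cell $(v,X_{z,v})$ with $v\in F$.

The oracle $\mathcal O(u',Y^*)$ agrees with $D(q,\cdot)$ except at the points named in these events. The true run and the run on this oracle coincide until one of those points is probed. Therefore

$$\tfrac12-o(1)\le\Pr\nolimits_*[E_1]+\Pr\nolimits_*[E_2].\tag{3}$$

**Lemma 3.9.** *$\Pr_0[E_1]\le5Q'/(\kappa k)$ and $\Pr_0[E_2]\le2Q'/(\kappa k)+o(1)$.*

*Proof.* Condition on all labels, on $u'$ and on $Y$. This fixes the run. It leaves $u$ uniform among the neighbors of $u'$, and $z$ uniform among the leaves with home $u$.

A given probe equals $z$ with probability at most $1/(\kappa m^3)\le1/(\kappa k)$. If the labels are balanced, (2) shows that a given cell $(v,i)$ has $v\in F$ and $X_{z,v}=i$ with probability at most $2/(\kappa k)$. This proves the bound on $E_2$.

Call a probe to $(v,Y_v)$ a *hit*, and now average over $Y$. Until the hit at $v$ occurs, $Y_v$ is uniform among the values not yet probed. Each of the first $\lceil k/2\rceil$ probes to cells of $v$ is therefore a hit with probability at most $2/k$. At most $2Q'/k$ hubs have more of their cells probed, and each hub yields at most one hit. So the expected number of hits is at most $4Q'/k$. By (2), the expected number with $v\in F$ is at most $4Q'/(\kappa k)$. Adding the probability of probing $z$ proves the bound on $E_1$. $\square$

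We next compare the two runs. We cannot condition on all labels of $z$ in $F$, because a parity stored in $M$ could then reveal a label in $A$. We reveal a random half of the branches instead.

Let $W$ be a uniformly random subset of the neighbors of $u$ other than $u'$. Put $F_W=\{u\}\cup\bigcup_{w\in W}A_w$, and let $E_2'$ be the event $E_2$ with $F_W$ in place of $F$. The runs do not depend on $W$, and each hub of $F$ lies in $F_W$ with probability at least $1/2$. Hence $\Pr_*[E_2]\le2\Pr_*[E_2']$. Define

$$Z=\big(M,\ z,\ u',\ W,\ (X_{z,v})_{v\in F_W}\big).$$

**Lemma 3.10.** *The total variation distance between $(Z,Y^*)$ and $(Z,Y)$ is at most $\sqrt{S/(\kappa m^4)}$.*

The proof is in Appendix A. Since $Y^*=Y$ on $U\cap F$, the events $E_1$ and $E_2'$ are the same functions of $(Z,Y^*)$ in one run as of $(Z,Y)$ in the other. Combining (3) with Lemmas 3.9 and 3.10 gives

$$\frac12-o(1)\le\Pr\nolimits_*[E_1]+2\Pr\nolimits_*[E_2']\le\frac{9Q'}{\kappa k}+3\sqrt{\frac S{\kappa m^4}}+o(1).$$

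Thus $S=\Omega(\kappa n)$ or $Q=\Omega(\kappa d)$.

Finally, $\kappa\ge(d/3)^{1/(4J+6)}$. Since $L-\alpha<0.6$, we have $4J+6\le13c$. Since $c-1\ge1/\alpha$, we have $\ln\frac c{c-1}\le\frac1{c-1}\le\frac3c$. Hence $1/(4J+6)\ge\rho'$, which proves Theorem 3.2. $\blacksquare$

### 3.3 Proof of Proposition 3.3

In this subsection, let $R_t=2^{-t}\Delta$ and let $T$ be least with $R_T<1$. Start with $P_0=\{s\}$. To extend $P_t$ to $P_{t+1}$, scan the edges $(v,x)$ of $G$ with $v\in P_t$ and length at most $2R_t$. If $x$ is more than $R_t/4$ from every point chosen so far, add it as a level-$t$ child of $v$.

The points of $P_{t+1}$ are more than $R_t/4$ apart. By induction, every point is within $R_t$ of $P_t$, since reachability puts it within $R_t/\alpha+R_t/4\le R_{t+1}$ of $P_{t+1}$. So $P_T=P$, and the chosen edges form a spanning tree. Each point is within $\sum_{i\ge t}2R_i\le4R_t$ of its lowest ancestor in $P_t$, where a point counts as its own ancestor.

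The search starts with $V_0=\{s\}$. At level $t$, let $p\in V_t$ be closest to $q$, at distance $r$. If $t=T$ or $4R_t\le(1-1/c)r$, return $p$. Otherwise let $V_{t+1}$ consist of the points of $V_t$ within $r+4R_t$ of $q$, together with their level-$t$ children.

Let $z$ be a nearest neighbor of $q$. By induction, $V_t$ contains the lowest ancestor of $z$ in $P_t$. Hence $r\le D(q,z)+4R_t$, and either stopping condition gives a $c$-ANN.

If the search continues, $V_{t+1}$ lies within $2r+6R_t<\frac{14c}{c-1}R_t\le\alpha R_t/8$ of $p$. By reachability, each of its points is within $R_t/8$ of a point of $\{p\}\cup N_{out}(p)$. No two share such a point, because they are more than $R_t/4$ apart. Thus $|V_{t+1}|\le d+1$, and the cost is $O(d\log\Delta)$. $\blacksquare$

## 4 Related Work

The $\alpha$-reachability framework is due to Indyk and Xu [3], with sharper search guarantees in [4, 12]. The problem of tuning a reachable graph by pruning, and the analogy with distillation, come from Zhang et al. [1]. Khanna, Padaki and Waingarten [13] and Conway et al. [14] approximate the sparsest navigable graph, which may itself be dense. Selecting edges by running training searches has been explored empirically, for example in [15].

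For doubling metrics, navigating nets [5], cover trees [6] and net-trees [7] have query bounds polynomial in the doubling constant. Cover trees use space independent of the dimension. Har-Peled, Raichel and Robson [8] give a search graph of linear size in fixed dimension, with accuracy chosen at query time, and Giliberti et al. [9] remove the dependence on $\Delta$ from the query time. These works do not aim at the exponent of the doubling constant, which is the subject of Corollary 3.7. Several of them depend on $\Delta$ more mildly than our bounds do. Arya et al. [16] trade space against the dependence on $\epsilon$ in $(1+\epsilon)$-approximate search, using auxiliary points. Conroy et al. [17] obtain out-degree two in Euclidean space for queries that belong to the dataset.

Our bonuses adapt the exponential shifts of Miller, Peng and Xu [18]. Counting near-ties under such shifts appears in spanner constructions [19], and truncated shifts appear in padded decompositions [20]. Dividing a tolerance between data points and queries follows the time–space trade-offs for hashing [21, 22]. Nested nets are a standard tool [5, 7], and scanning edges one length scale at a time appears in [8]. High girth is a classical source of metric lower bounds [23], and expansion underlies the cell-probe bounds of Panigrahy, Talwar and Wieder [24]. Theorem 3.2 concerns a different resource, since memory reads are free in our model.

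Our bounds do not determine the dependence of the exponent on $\alpha$, or the value of $\alpha$ at which the overhead disappears. Theorem 3.2 makes no claim about Euclidean data, where a better trade-off may hold.

## A Proof of Lemma 3.10

We measure information in bits. If $V_1,\dots,V_r$ are independent, then subadditivity of conditional entropy gives, for any random variable $N$,

$$\sum_iI(V_i;N)\le I(V_1,\dots,V_r;N).\tag{4}$$

Let $X_z$ be the vector of all labels of the leaf $z$. These vectors are independent, so

$$\sum_zI(X_z;M)\le H(M)\le S.\tag{5}$$

Fix a leaf $z$ with home $u$. For a set $V$ of hubs, write $X_{z,V}$ for the labels of $z$ on $V$. Fix any set $W$ of neighbors of $u$. The blocks $X_{z,A_w}$ with $w\notin W$, together with $X_{z,F_W}$, are mutually independent. By (4) and the chain rule,

$$
\begin{aligned}
\sum_{w\notin W}I\big(X_{z,A_w};\,M,X_{z,F_W}\big)
&\le I\big((X_{z,A_w})_{w\notin W};\,M,X_{z,F_W}\big)\\
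&=I\big((X_{z,A_w})_{w\notin W};\,M\mid X_{z,F_W}\big)\\
&\le I(X_z;M).
\end{aligned}
$$

Given $z$, each pair $(u',W)$ with $u'\notin W$ has probability $1/(\kappa2^{\kappa-1})$. Sum the last inequality over all $2^\kappa$ sets $W$, average over the $m^4$ leaves, and apply (5). This gives

$$I\big(X_{z,A};\,M,X_{z,F_W}\ \big|\ z,u',W\big)\le\frac{2S}{\kappa m^4}.$$

Given $(z,u',W)$, the block $X_{z,A}$ is uniform. The coordinates of $Y^*$ outside $A$ are uniform and independent of all labels. Hence the left side equals the Kullback–Leibler divergence of the law of $(Z,Y^*)$ from the law of $(Z,Y)$. By Pinsker's inequality, their total variation distance is at most

$$\sqrt{\frac{\ln2}{2}\cdot\frac{2S}{\kappa m^4}}\le\sqrt{\frac S{\kappa m^4}}.\qquad\square$$
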